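\documentclass[11pt]{article}
\usepackage[hmargin=0.9in,vmargin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz-cd}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\dkr}{d_{\mathrm{KR}}}
\newcommand{\muhat}{\hat{\mu}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\kM}{k^{[M]}}
\newcommand{\Asep}{A^{\mathrm{sep}}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\title{Exponentially rare symmetries are necessary and sufficient\\ for the mean field limit of kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

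\begin{document}
\maketitle

\begin{abstract}
Kernels acting on the states of $M$ particles are known to have mean field limits if they are bounded, equicontinuous and invariant under all permutations of the particles in each argument. We determine how much symmetry is actually needed. A bounded, equicontinuous sequence of kernels is relatively compact, with limits that are kernels on labelled particle distributions, if and only if for every accuracy a fraction $e^{-O(M)}$ of the permutations leaves the kernels approximately unchanged. The exponential rate of this fraction equals the least possible entropy of the labels. In particular, the labels can be dropped exactly when the fraction is $e^{-o(M)}$. We also identify the limit of the reproducing kernel Hilbert spaces. This part covers kernels such as the Gaussian kernel on the full configuration space, whose functions are not symmetric. Examples show that every entropy occurs and that the exponential threshold is sharp.
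\end{abstract}

\section{Introduction}

Large systems of interacting particles are often described by the distribution of the particle states. This description treats the particles as interchangeable, which is natural for a gas, but less so for animals, neurons or members of a social network. For such heterogeneous systems one attaches a label to each particle and studies the joint distribution of labels and states, see e.g.\ \cite{JPS,BPD}.

The same issue arises when an observable $f_M:X^M\to\R$ of $M$ particles with states in a compact metric space $X$ is learned from data. A kernel method returns a function
\begin{equation*}
\hat f_M=\sum_{n=1}^N\alpha_n\kM(\cdot,\vec x_n)
\end{equation*}
in the reproducing kernel Hilbert space (RKHS) $H_M$ of a kernel $\kM$ on $X^M$. Fiedler, Herty, Rom, Segala and Trimpe \cite{FHRST} studied these objects for $M\to\infty$, building on a compactness theorem of Lions for symmetric functions \cite[Theorem~2.1]{Card}, see also \cite{Bertucci}. They proved that bounded, equicontinuous kernels that are permutation invariant in each argument satisfy, along a subsequence,
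\begin{equation}\label{eq.classical}
\lim_{M\to\infty}\ \sup_{\vec x,\vec x'\in X^M}\big|\kM(\vec x,\vec x')-k(\muhat[\vec x],\muhat[\vec x'])\big|=0 .
\end{equation}
Here $\muhat[\vec x]$ is the empirical measure of $\vec x$, and $k$ is a continuous kernel on the probability measures $\Pb(X)$. They also showed that every element of $H_k$ is a limit of elements of $H_M$. Fiedler, Herty and Trimpe \cite{FHT} added the converse and the convergence of the norms, under the same symmetry hypothesis. That hypothesis is named as a drawback in \cite[Section~6]{FHRST}. It forces every function in $H_M$ to be symmetric, and it excludes weighted particles, interaction networks and even the Gaussian kernel on $X^M$.

We replace it by a condition that is necessary and sufficient. Let $p_M(\epsilon)$ be the fraction of all permutations that change $\kM$ by at most $\epsilon$ when applied to one argument. The earlier results require $p_M(0)=1$, while in general $p_M(\epsilon)$ can be as small as $1/M!$. For bounded, equicontinuous kernels our main result, Theorem \ref{thm.main}, says the following.
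\begin{itemize}
\item Every subsequence has a further subsequence that converges uniformly to a continuous kernel on the labelled distributions $\Pb([0,1]\times X)$ if and only if $p_M(\epsilon)=e^{-O(M)}$ for every $\epsilon>0$. The labels are constructed from the kernels.
\item For a convergent sequence, $-\frac1M\log p_M(\epsilon)$ tends, as $M\to\infty$ and then $\epsilon\to0$, to the least Shannon entropy of a label distribution that yields convergence.
\item The limits can be taken in the unlabelled form \eqref{eq.classical} if and only if $p_M(\epsilon)=e^{-o(M)}$ for every $\epsilon>0$.
\end{itemize}
We need boundedness and equicontinuity only asymptotically, and in that form they are necessary too. Theorem \ref{thm.funcs} gives the same characterization for functions, and hence for kernels whose two arguments are permuted simultaneously. In this wider setting, Theorem \ref{thm.rkhs} identifies the limit of the spaces $H_M$, with no symmetry assumption on their elements, see Figure \ref{fig.diagram}.

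\begin{figure}[ht]
\centering
\begin{tikzcd}[column sep=11em,row sep=2.5em]
\kM \arrow[r,"\text{Theorems \ref{thm.main} and \ref{thm.funcs}}"] \arrow[d] & k \arrow[d]\\
H_M \arrow[r,"\text{Theorem \ref{thm.rkhs}}"] & H_k
\end{tikzcd}
\caption{The horizontal arrows are mean field limits along a labelling of the particles. The vertical arrows assign to a kernel its RKHS.}
\label{fig.diagram}
\end{figure}

Several ideas in the proofs come from other areas. Compactness after relabelling is modelled on the weak regularity lemma and on graph limits \cite{FK,LS}. There, as in \cite{JPS}, the heterogeneity is given by a matrix, whereas our kernels have no prescribed form. To extract labels from a set of permutations we combine a density increment argument with Maurey's concentration inequality \cite{Maurey}. The outcome is an approximate lemma of Bogolyubov type. Exact lemmas of this type, for much denser sets of permutations, are due to Keevash and Lifshitz \cite{KL}, and partial symmetry of Boolean functions is studied in \cite{BWY}. The entropy formula uses the counting argument behind large deviations for random permutations \cite{KKRW} and the common part of two random variables in the sense of G\'acs and K\"orner \cite{GK}.

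Section \ref{sec.prelim} introduces labelled empirical measures and fixes the notation. The limit theorems for kernels and functions are proved in Section \ref{sec.kernels}, and the limit of the RKHSs is treated in Section \ref{sec.rkhs}. Section \ref{sec.examples} contains examples, and Section \ref{sec.conclusion} concludes.

\section{Preliminaries and notation}\label{sec.prelim}

The letters $X,Z,W,L$ stand for nonempty compact metric spaces, and products of these carry the sum of the metrics. The space $\Pb(Z)$ of Borel probability measures is compact under weak convergence, which is metrized by the Kantorovich--Rubinstein distance $\dkr$. Sequences are indexed by infinite sets of particle numbers $M$, and we keep the letter $M$ when passing to subsequences. We write $[M]=\{1,\dots,M\}$, and for $\vec z,\vec z'\in Z^M$ and $\vec u\in L^M$ we put
\begin{equation*}
d_M(\vec z,\vec z')=\frac1M\sum_{i=1}^Md(z_i,z_i'),\qquad
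\muhat[\vec z]=\frac1M\sum_{i=1}^M\delta_{z_i},\qquad
\muhat[\vec u,\vec z]=\frac1M\sum_{i=1}^M\delta_{(u_i,z_i)},
\end{equation*}
and similarly for more tuples. The permutation group $\Sym_M$ acts by $(\sigma\vec z)_i=z_{\sigma^{-1}(i)}$. By Birkhoff's theorem on doubly stochastic matrices,
\begin{equation}\label{eq.birkhoff}
\dkr(\muhat[\vec z],\muhat[\vec z'])=\min_{\sigma\in\Sym_M}d_M(\sigma\vec z,\vec z').
\end{equation}
For $r>0$ we fix a finite $r$-net $Z_r\subseteq Z$, of cardinality $N_Z(r)$, and a Borel map $q_r:Z\to Z_r$ with $d(z,q_r(z))\le r$. It is applied to tuples entrywise.

The entropy $\Ent(\rho)$ of a probability measure is the supremum of $-\sum_j\rho(E_j)\log\rho(E_j)$ over all finite Borel partitions $(E_j)$. It is the Shannon entropy if $\rho$ is purely atomic and is infinite otherwise. It vanishes only for Dirac measures.

A \emph{$K$-coloring} is an $M$-tuple $\vec b$ with at most $K$ distinct entries. Its stabilizer is $G(\vec b)=\{\sigma\in\Sym_M\mid\sigma\vec b=\vec b\}$, and $G(\vec b,\vec b')=G(\vec b)\cap G(\vec b')$. The standard bounds for multinomial coefficients \cite[Theorem~11.1.3]{CT} read
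\begin{equation}\label{eq.types}
(M+1)^{-K}e^{M\Ent(\muhat[\vec b])}\le\frac{M!}{|G(\vec b)|}\le e^{M\Ent(\muhat[\vec b])}\le K^M .
\end{equation}

\begin{definition}
For $F:Z^M\to\R$ let $\omega(F,r)=\sup\{|F(\vec z)-F(\vec z')|\mid d_M(\vec z,\vec z')\le r\}$. A sequence $F_M:Z^M\to\R$ is \emph{regular} if
\begin{equation*}
\limsup_{M\to\infty}\|F_M\|_\infty<\infty\qquad\text{and}\qquad\lim_{r\searrow0}\limsup_{M\to\infty}\omega(F_M,r)=0 .
\end{equation*}
\end{definition}
Regularity compares $z_i$ only with $z_i'$, so it involves no symmetry. Notions defined for functions are applied to kernels on $X^M$ by viewing these as functions on $Z^M$ with $Z=X\times X$. For comparison, we state the result that we improve. It is not used in the proofs.

\begin{theorem}[{\cite[Theorem~3.2]{FHRST}}]\label{thm.old}
Let $\kM$ be uniformly bounded kernels on $X^M$ with $\kM(\sigma\vec x,\vec x')=\kM(\vec x,\vec x')$ for all $\sigma\in\Sym_M$. Suppose that, as functions of $(\muhat[\vec x],\muhat[\vec x'])$, they have a common modulus of continuity. Then a subsequence satisfies \eqref{eq.classical} with a continuous kernel $k$ on $\Pb(X)$.
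\end{theorem}

\subsection{Labelled empirical measures}

For $\rho\in\Pb(L)$ let $\Pb_\rho(L\times Z)$ be the compact set of probability measures with first marginal $\rho$, known as fibred or Young measures. Each of them has a disintegration $\nu=\int\delta_s\otimes\nu_s\,\mathrm d\rho(s)$. For $\mu\in\Pb_\rho(L\times W)$ and $\nu\in\Pb_\rho(L\times Z)$ we put
\begin{equation*}
\mu\otimes_L\nu=\int_L\delta_s\otimes\mu_s\otimes\nu_s\,\mathrm d\rho(s)\in\Pb_\rho(L\times W\times Z).
\end{equation*}

\begin{definition}
A \emph{labelling} with \emph{law} $\rho$ is a sequence $\vec u_M\in L^M$ with $\muhat[\vec u_M]\to\rho$. Functions $F_M:Z^M\to\R$ \emph{converge along the labelling} to $F:\Pb_\rho(L\times Z)\to\R$ if, along any subsequence,
\begin{equation*}
\muhat[\vec u_M,\vec z_M]\to\mu\quad\text{implies}\quad F_M(\vec z_M)\to F(\mu).
\end{equation*}
\end{definition}

In the next two lemmas a labelling $(\vec u_M)_M$ with law $\rho$ is fixed.

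\begin{lemma}\label{lem.sampling}
For each $\nu\in\Pb_\rho(L\times Z)$ there are random tuples $\vec Y^\nu_M\in Z^M$, each taking finitely many values, with the following property. If $\vec w_M\in W^M$ and $\muhat[\vec u_M,\vec w_M]\to\mu$ along a subsequence, then along it $\muhat[\vec u_M,\vec w_M,\vec Y^\nu_M]\to\mu\otimes_L\nu$ in probability. In particular, $\muhat[\vec u_M,\vec Y^\nu_M]\to\nu$ in probability, and there are $\vec z_M\in Z^M$ with $\muhat[\vec u_M,\vec z_M]\to\nu$.
\end{lemma}
\begin{proof}
Disintegrating an optimal coupling of $\muhat[\vec u_M]$ and $\rho$ gives $\rho_{M,i}\in\Pb(L)$ with
\begin{equation*}
\frac1M\sum_i\rho_{M,i}=\rho,\qquad\frac1M\sum_i\int d(u_{M,i},s)\,\mathrm d\rho_{M,i}(s)=\dkr(\muhat[\vec u_M],\rho).
\end{equation*}
Let $Y_1,\dots,Y_M$ be independent, where $Y_i$ has law $\int\nu_s\,\mathrm d\rho_{M,i}(s)$. Take continuous functions $a,b,c$ on $L,W,Z$ that are bounded by $1$, and put $g(s)=\int c\,\mathrm d\nu_s$. The variable $\frac1M\sum_ia(u_{M,i})b(w_{M,i})c(Y_i)$ has variance at most $1/M$ and mean $\frac1M\sum_ia(u_{M,i})b(w_{M,i})\int g\,\mathrm d\rho_{M,i}$. For every Lipschitz function $g'$ on $L$, this mean differs from $\int ag'b\,\mathrm d\muhat[\vec u_M,\vec w_M]$ by at most
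\begin{equation*}
\|g-g'\|_{L^1(\rho)}+\operatorname{Lip}(g')\,\dkr(\muhat[\vec u_M],\rho).
\end{equation*}
Lipschitz functions are dense in $L^1(\rho)$, so the mean tends to $\int agb\,\mathrm d\mu=\int abc\,\mathrm d(\mu\otimes_L\nu)$. The products $abc$ span a dense subspace of $C(L\times W\times Z)$, which gives convergence in probability. Finally, let $\vec Y^\nu_M=q_{1/M}(Y_1,\dots,Y_M)$. This moves the empirical measure by at most $1/M$. The last assertions follow by taking $W$ to be a point.
\end{proof}

\begin{lemma}\label{lem.conv}
Let $F_M:Z^M\to\R$.
\begin{enumerate}
\item $F_M\to F$ along the labelling if and only if $F$ is continuous and
\begin{equation}\label{eq.uniform}
\lim_{M\to\infty}\sup_{\vec z\in Z^M}|F_M(\vec z)-\tilde F(\muhat[\vec u_M,\vec z])|=0
\end{equation}
for one, equivalently every, continuous extension $\tilde F$ of $F$ to $\Pb(L\times Z)$.
\item A subsequence converges along the labelling if $\limsup_M\|F_M\|_\infty<\infty$ and
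\begin{equation}\label{eq.equi}
\dkr(\muhat[\vec u_M,\vec z_M],\muhat[\vec u_M,\vec z'_M])\to0\quad\text{implies}\quad F_M(\vec z_M)-F_M(\vec z'_M)\to0 .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $F_M\to F$ and $\mu_n\to\mu$ in $\Pb_\rho(L\times Z)$. By Lemma \ref{lem.sampling} there are increasing $M_n$ and $\vec z_n\in Z^{M_n}$ with $\dkr(\muhat[\vec u_{M_n},\vec z_n],\mu_n)\le1/n$ and $|F_{M_n}(\vec z_n)-F(\mu_n)|\le1/n$. Since $F_{M_n}(\vec z_n)\to F(\mu)$, the function $F$ is continuous. It has continuous extensions by Tietze's theorem. If \eqref{eq.uniform} failed for one of them, it would fail along tuples whose labelled empirical measures converge. Their limit lies in $\Pb_\rho(L\times Z)$, which contradicts $F_M\to F$. The converse is immediate.

2. Condition \eqref{eq.equi} passes to subsequences, as we may set $\vec z_M=\vec z'_M$ at the missing indices. Hence for each $\epsilon>0$ there is $\delta>0$ such that, for large $M$, $|F_M(\vec z)-F_M(\vec z')|\le\epsilon$ whenever the labelled empirical measures are $\delta$-close. For each $\mu\in\Pb_\rho(L\times Z)$ choose $\vec z^{\,\mu}_M$ with $\muhat[\vec u_M,\vec z^{\,\mu}_M]\to\mu$. Pass to a subsequence along which $F_M(\vec z^{\,\mu}_M)$ converges for all $\mu$ in a countable dense set. By the property just noted it is then a Cauchy sequence for every $\mu$. Call its limit $F(\mu)$. By \eqref{eq.equi}, all other tuples approximating $\mu$ give the same limit.
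\end{proof}

\subsection{Reproducing kernel Hilbert spaces}

A kernel $k$ is a symmetric, positive semidefinite function. Its RKHS $H_k$ is the closed span of the functions $k(\cdot,x)$, and $f(x)=\langle f,k(\cdot,x)\rangle_k$ for $f\in H_k$. We use the following facts \cite{Aronszajn,PR}. A function $f$ lies in $H_k$ with $\|f\|_k\le B$ if and only if
\begin{equation}\label{eq.member}
\Big|\sum_j\alpha_jf(x_j)\Big|\le B\,\Big\|\sum_j\alpha_jk(\cdot,x_j)\Big\|_k
\end{equation}
for all finite families $(\alpha_j,x_j)$. If $k,k'$ are kernels on the same set, $f\in H_k$ and $g\in H_{k'}$, then $\|f\|_{k+k'}\le\|f\|_k$ and $\|fg\|_{kk'}\le\|f\|_k\|g\|_{k'}$. For a kernel $k$ on $X^M$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.fregular}
\|f\|_\infty\le\|f\|_k\sqrt{\|k\|_\infty},\qquad\omega(f,r)\le\|f\|_k\sqrt{2\omega(k,r)} .
\end{equation}

\section{The mean field limit of kernels with few symmetries}\label{sec.kernels}

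For $F:Z^M\to\R$ and $\epsilon>0$, the set of \emph{approximate symmetries} is
\begin{equation*}
A_\epsilon(F)=\{\sigma\in\Sym_M\mid|F(\sigma\vec z)-F(\vec z)|\le\epsilon\text{ for all }\vec z\in Z^M\}.
\end{equation*}
For a kernel, the elements of $A_\epsilon(\kM)$ act on both arguments at once. The symmetries in Theorem \ref{thm.old} act on each argument separately, and their approximate version is
\begin{equation*}
\Asep_\epsilon(\kM)=\{\sigma\in\Sym_M\mid|\kM(\sigma\vec x,\vec x')-\kM(\vec x,\vec x')|\le\epsilon\text{ for all }\vec x,\vec x'\in X^M\}.
\end{equation*}
These sets contain the identity, but need not be groups. We measure the rarity of a nonempty set $A\subseteq\Sym_M$ by
\begin{equation*}
h(A)=\frac1M\log\frac{M!}{|A|},
\end{equation*}
so that $A$ makes up a fraction $e^{-Mh(A)}$ of all permutations.

\begin{assumption}\label{assump}
The kernels $\kM$ on $X^M$ have the following properties.
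\begin{enumerate}
\item \emph{(Exponentially rare symmetry)} For every $\epsilon>0$,
\begin{equation*}
\bar h(\epsilon):=\limsup_{M\to\infty}h\big(\Asep_\epsilon(\kM)\big)<\infty .
\end{equation*}
\item \emph{(Asymptotic boundedness and continuity)} The sequence $(\kM)_M$ is regular.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm.main}
Let $\kM$ be arbitrary kernels on $X^M$.
\begin{enumerate}
\item Assumption \ref{assump} holds if and only if every subsequence has a further subsequence for which there are a labelling $\vec u_M\in[0,1]^M$ and a continuous kernel $k$ on $\Pb([0,1]\times X)$ with
\begin{equation}\label{eq.main}
\lim_{M\to\infty}\ \sup_{\vec x,\vec x'\in X^M}\big|\kM(\vec x,\vec x')-k(\muhat[\vec u_M,\vec x],\muhat[\vec u_M,\vec x'])\big|=0 .
\end{equation}
\item If a sequence satisfies \eqref{eq.main}, then along this sequence
\begin{equation}\label{eq.entropy}
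\lim_{\epsilon\searrow0}\liminf_{M\to\infty}h\big(\Asep_\epsilon(\kM)\big)=\lim_{\epsilon\searrow0}\limsup_{M\to\infty}h\big(\Asep_\epsilon(\kM)\big)=\min_\rho\Ent(\rho)\in[0,\infty].
\end{equation}
The minimum is taken over the laws $\rho$ of all labellings for which the sequence satisfies \eqref{eq.main} with some continuous kernel.
\item Assumption \ref{assump} holds with $\bar h\equiv0$ if and only if every subsequence has a further subsequence that satisfies \eqref{eq.classical} with a continuous kernel $k$ on $\Pb(X)$.
\end{enumerate}
\end{theorem}

Under the hypotheses of Theorem \ref{thm.old}, the sequence is regular by \eqref{eq.birkhoff} and $\Asep_\epsilon(\kM)=\Sym_M$. That theorem is therefore a special case of one implication in part 3. We first prove the counterpart of Theorem \ref{thm.main} for functions, which extends the theorem of Lions in the same way.

\begin{theorem}\label{thm.funcs}
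Let $F_M:Z^M\to\R$ be arbitrary functions.
\begin{enumerate}
\item The sequence is regular and satisfies $\limsup_Mh(A_\epsilon(F_M))<\infty$ for all $\epsilon>0$ if and only if every subsequence has a further subsequence that converges along some labelling. The labels can be taken in $[0,1]$.
\item If $(F_M)_M$ converges along some labelling, then
\begin{equation*}
\lim_{\epsilon\searrow0}\liminf_{M\to\infty}h(A_\epsilon(F_M))=\lim_{\epsilon\searrow0}\limsup_{M\to\infty}h(A_\epsilon(F_M))=\min_\rho\Ent(\rho),
\end{equation*}
where $\rho$ ranges over the laws of the labellings along which it converges. The minimum is attained with labels in $[0,1]$.
\end{enumerate}
\end{theorem}

The labels come from the following statement about a single set of permutations. The number of colors in it does not depend on $M$.

\begin{proposition}\label{prop.coloring}
Let $\emptyset\ne A\subseteq\Sym_M$, $r>0$, $D=\operatorname{diam}Z$ and $K=N_Z(r)^{\lfloor8h(A)/r^2\rfloor}$. There is a $K$-coloring $\vec b$ such that for all $\vec z\in Z^M$ and $\sigma\in G(\vec b)$ there exist $\alpha,\alpha'\in A$ with
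\begin{equation*}
d_M(\alpha\vec z,\alpha'\sigma\vec z)\le(2+D)r .
\end{equation*}
\end{proposition}
\begin{proof}
Put $h=h(A)$ and $\delta=r^2/8$.

\textbf{Step 1.} Let $G$ be the stabilizer of a coloring, and let $E,E'\subseteq G$ have at least $e^{-\delta M}|G|$ elements each. We show that some $g\in E$ and $g'\in E'$ differ at no more than $rM$ points. This is Maurey's argument \cite{Maurey}.

Let $\phi(g)$ be the least number of points at which $g$ differs from an element of $E$. Draw $g\in G$ uniformly and reveal $g(1),\dots,g(M)$ in turn. Given the first $i-1$ values, let $a,a'$ be possible values of $g(i)$. They have the same color and have not occurred before. Composing with the transposition of $a$ and $a'$ is thus a bijection between the two conditional events, and it changes $\phi$ by at most $2$. So each increment of the Doob martingale of $\phi$ lies, given the past, in an interval of length $2$. The Azuma--Hoeffding inequality \cite{McD} gives
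\begin{equation*}
\mathbb P\big(\pm(\phi-\E\phi)\ge t\big)\le e^{-t^2/(2M)}\qquad(t\ge0).
\end{equation*}
The right side is smaller than $e^{-\delta M}$ if $t>rM/2$. Since $\phi=0$ on $E$, we get $\E\phi\le rM/2$. Likewise $\min_{E'}\phi\le\E\phi+rM/2\le rM$.

\textbf{Step 2.} Call an integer $n\ge0$ admissible if there are $\vec w_1,\dots,\vec w_n\in Z_r^M$ and $\tau\in\Sym_M$ such that $G=G(\vec w_1,\dots,\vec w_n)$ satisfies
\begin{equation*}
|A\cap\tau G|\ge e^{(n\delta-h)M}|G| .
\end{equation*}
The number $0$ is admissible, with $G=\Sym_M$, and every admissible $n$ satisfies $n\delta\le h$. Fix the largest admissible $n$ together with $\vec w_j$, $\tau$ and $G$. Color $i$ by $(w_{1,i},\dots,w_{n,i})$. This is a $K$-coloring $\vec b$ with $G(\vec b)=G$.

For $\vec w\in Z_r^M$ let $E_{\vec w}=\{g\in G\mid\tau g\vec w\in A\vec w\}$. This set contains $G\cap\tau^{-1}A$, and it is a union of left cosets of $G'=G\cap G(\vec w)$. Since $n+1$ is not admissible, each such coset contains fewer than $e^{((n+1)\delta-h)M}|G'|$ elements of $\tau^{-1}A$. Therefore
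\begin{equation*}
e^{(n\delta-h)M}|G|\le|G\cap\tau^{-1}A|\le e^{((n+1)\delta-h)M}|E_{\vec w}|,
\end{equation*}
that is, $|E_{\vec w}|\ge e^{-\delta M}|G|$.

\textbf{Step 3.} Let $\vec z\in Z^M$, $\sigma\in G$ and $\vec w=q_r(\vec z)$. Step 1, applied to $E_{\vec w}$ and $E_{\sigma\vec w}\,\sigma$, gives $g\in E_{\vec w}$ and $g'\in E_{\sigma\vec w}$ such that $g$ and $g'\sigma$ differ at no more than $rM$ points. Choose $\alpha,\alpha'\in A$ with $\alpha\vec w=\tau g\vec w$ and $\alpha'\sigma\vec w=\tau g'\sigma\vec w$. These two tuples differ in at most $rM$ entries, so their $d_M$-distance is at most $Dr$. Replacing $\vec w$ by $\vec z$ adds at most $2r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.funcs}]
Steps 1--3 prove the first part, and Steps 4--6 complete the second.

\textbf{Step 1.} \emph{Necessity.} Let $F_M\to F$ along a labelling $\vec u_M\in L^M$ with law $\rho$. Let $\tilde\omega$ be a modulus of continuity of an extension $\tilde F$, and let $e_M\to0$ be the supremum in \eqref{eq.uniform}. Then $\|F_M\|_\infty\le\|\tilde F\|_\infty+e_M$ and $\omega(F_M,r)\le\tilde\omega(r)+2e_M$, so the sequence is regular.

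Given $\epsilon>0$, choose $\delta>0$ with $\tilde\omega(\delta)<\epsilon$. Partition $L$ into finitely many Borel sets with diameter at most $\delta$ and $\rho$-null boundary. This is possible because all but countably many spheres around any point are null. Let $\vec b_M$ color $i$ by the cell containing $u_{M,i}$. For $\sigma\in G(\vec b_M)$, the measure $\muhat[\vec u_M,\sigma\vec z]=\muhat[\sigma^{-1}\vec u_M,\vec z]$ is within $\delta$ of $\muhat[\vec u_M,\vec z]$. Hence $G(\vec b_M)\subseteq A_\epsilon(F_M)$ for large $M$, and \eqref{eq.types} gives
\begin{equation}\label{eq.upper}
\limsup_{M\to\infty}h(A_\epsilon(F_M))\le\lim_{M\to\infty}\Ent(\muhat[\vec b_M])\le\Ent(\rho),
\end{equation}
where the middle term is finite.

If a sequence violates one of the conditions in part 1, then along a subsequence $(M_n)_n$ and for some $\epsilon>0$ we have $\|F_{M_n}\|_\infty\to\infty$, or $\omega(F_{M_n},1/n)\ge\epsilon$, or $h(A_\epsilon(F_{M_n}))\to\infty$. By the above, no further subsequence converges along a labelling.

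\textbf{Step 2.} \emph{Colorings.} Now assume the conditions in part 1. They pass to subsequences, so it suffices to find one convergent subsequence. Given $\epsilon>0$, choose $r>0$ with $\omega(F_M,(2+D)r)\le\epsilon$ for large $M$, where $D=\operatorname{diam}Z$. Apply Proposition \ref{prop.coloring} to $A=A_\epsilon(F_M)$. The number of colors is bounded in $M$, and for large $M$ and $\sigma\in G(\vec b)$,
\begin{align*}
|F_M(\vec z)-F_M(\sigma\vec z)|&\le|F_M(\vec z)-F_M(\alpha\vec z)|+|F_M(\alpha\vec z)-F_M(\alpha'\sigma\vec z)|\\
&\quad+|F_M(\alpha'\sigma\vec z)-F_M(\sigma\vec z)|\le3\epsilon .
\end{align*}
Thus for each $n\ge1$ there are $K_n$ and $\vec b^{\,n}_M\in[K_n]^M$ such that $G(\vec b^{\,n}_M)\subseteq A_{1/n}(F_M)$ for all large $M$.

\textbf{Step 3.} \emph{Labels.} The compact space $L=\prod_n[K_n]$ is homeomorphic to a closed subset of the Cantor set, and we identify it with this subset of $[0,1]$. Put $u_{M,i}=(b^n_{M,i})_n\in L$ and pass to a subsequence along which $\muhat[\vec u_M]$ converges. By Lemma \ref{lem.conv} it remains to verify \eqref{eq.equi}.

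Let $\vec z_M,\vec z'_M$ be as in \eqref{eq.equi}. By \eqref{eq.birkhoff} there are $\tau_M\in\Sym_M$ with
\begin{equation*}
d_M(\tau_M\vec u_M,\vec u_M)+d_M(\tau_M\vec z_M,\vec z'_M)\to0 .
\end{equation*}
Fix $n$. The distance between points of $L$ with different $n$-th coordinates is bounded away from zero. Hence $i$ and $\tau_M(i)$ have the same color in $\vec b^{\,n}_M$ for all but $o(M)$ indices $i$. The restriction of $\tau_M$ to the indices whose color it preserves extends to some $\sigma_M\in G(\vec b^{\,n}_M)$. Then $d_M(\sigma_M\vec z_M,\vec z'_M)\to0$, so $F_M(\sigma_M\vec z_M)-F_M(\vec z'_M)\to0$ by regularity. It follows that $\limsup_M|F_M(\vec z_M)-F_M(\vec z'_M)|\le1/n$. As $n$ was arbitrary, \eqref{eq.equi} holds.

\textbf{Step 4.} \emph{A coupling with small mutual information.} From now on let $F_M\to F$ along an arbitrary labelling $\vec u_M\in L^M$ with law $\rho$. Put
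\begin{equation*}
h_*=\sup_{\epsilon>0}\liminf_{M\to\infty}h(A_\epsilon(F_M)).
\end{equation*}
By monotonicity, the supremum is the limit as $\epsilon\searrow0$. In view of \eqref{eq.upper}, we may assume $h_*<\infty$, and we must find a labelling in $[0,1]$ of entropy at most $h_*$ along which $(F_M)_M$ converges.

Choose successively finer finite partitions $\xi_n$ of $L$ into cells with diameter at most $1/n$ and $\rho$-null boundary. Choose increasing $M_n$ with
\begin{equation*}
h(A_{1/n}(F_{M_n}))\le h_*+\frac1n,\qquad\frac{3|\xi_n|^2\log(M_n+1)}{M_n}\le\frac1n .
\end{equation*}
Fix $n$, write $M=M_n$ and $K=|\xi_n|$, and let $\vec b$ color $i$ by the cell of $\xi_n$ containing $u_{M,i}$. The measure $t_\sigma=\muhat[\vec b,\sigma^{-1}\vec b]$ takes at most $(M+1)^{K^2}$ values as $\sigma$ ranges over $\Sym_M$. Such a value $t$ has mutual information $I(t)=2\Ent(\muhat[\vec b])-\Ent(t)$. The tuples $\vec b'$ with $\muhat[\vec b,\vec b']=t$ form one orbit of $G(\vec b)$, and each equals $\sigma^{-1}\vec b$ for $|G(\vec b)|$ permutations. By \eqref{eq.types},
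\begin{equation*}
\frac{|\{\sigma\mid t_\sigma=t\}|}{M!}=\frac{|G(\vec b)|^2}{M!\,|G(\vec b,\vec b')|}\le(M+1)^{2K}e^{-MI(t)} .
\end{equation*}
Some value is attained by at least a fraction $(M+1)^{-K^2}$ of $A_{1/n}(F_M)$. So there is $\sigma_n\in A_{1/n}(F_{M_n})$ with $I(t_{\sigma_n})\le h_*+2/n$.

Along a subsequence, $\muhat[\vec u_{M_n},\sigma_n^{-1}\vec u_{M_n}]$ converges to some $\theta\in\Pb(L\times L)$ with both marginals equal to $\rho$. Let $(S,S')$ have law $\theta$, and let $\xi_m(S)$ be the cell containing $S$. Coarsening does not increase mutual information, and products of cells have $\theta$-null boundary. Hence $I(\xi_m(S);\xi_m(S'))\le h_*$ for all $m$. Mutual information is the supremum of its values along increasing finite partitions that generate the Borel sets \cite[Chapter~5]{Gray}. Thus $I(S;S')\le h_*$.

\textbf{Step 5.} \emph{The limit depends only on the common part of $S$ and $S'$.} Define $T$ on $L^2(\rho)$ by $(Tg)(S')=\E[g(S)\mid S']$. Its adjoint is given by $(T^*g)(S)=\E[g(S')\mid S]$. Both operators act on $\Pb_\rho(L\times Z)$ through the maps $s\mapsto\mu_s$. We claim that
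\begin{equation}\label{eq.Tinv}
F(T\mu)=F(\mu)=F(T^*\mu)\qquad\text{for all }\mu\in\Pb_\rho(L\times Z).
\end{equation}
Let $\gamma\in\Pb_\theta((L\times L)\times Z)$, and let $\gamma^{13}$ and $\gamma^{23}$ be its two marginals on $L\times Z$. The pairs $(\vec u_{M_n},\sigma_n^{-1}\vec u_{M_n})$ form a labelling with law $\theta$. By Lemma \ref{lem.sampling} there are $\vec z_n$ with $\muhat[\vec u_{M_n},\sigma_n^{-1}\vec u_{M_n},\vec z_n]\to\gamma$. Then $F_{M_n}(\vec z_n)\to F(\gamma^{13})$ and $F_{M_n}(\sigma_n\vec z_n)\to F(\gamma^{23})$. These limits agree because $\sigma_n\in A_{1/n}(F_{M_n})$. The choices $\gamma_{(s,s')}=\mu_s$ and $\gamma_{(s,s')}=\mu_{s'}$ give \eqref{eq.Tinv}.

The operator $T^*T$ is a positive semidefinite contraction. By the spectral theorem, its powers converge strongly to the orthogonal projection onto its fixed space $\{g\mid\|Tg\|=\|g\|\}$. This space consists of the $g$ for which $g(S)$ is almost surely a function of $S'$. It therefore equals $L^2(L,\mathcal A,\rho)$, where $\mathcal A$ is the $\sigma$-algebra of Borel sets whose indicators have this property. So the projection is the conditional expectation given $\mathcal A$.

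If $\xi\subseteq\mathcal A$ is a finite partition, then $\xi(S)$ is a function of $S$ and also of $S'$. Its entropy is thus at most $I(S;S')\le h_*$. A nonatomic part of $\mathcal A$ would give partitions of arbitrarily large entropy. Hence $\mathcal A$ is generated, up to null sets, by a Borel map $c:L\to\{1,\frac12,\frac13,\dots\}$, and $\rho'=c_\#\rho$ satisfies $\Ent(\rho')\le h_*$.

For $\nu\in\Pb_{\rho'}([0,1]\times Z)$ define $c^*\nu\in\Pb_\rho(L\times Z)$ by $(c^*\nu)_s=\nu_{c(s)}$. Testing against products of continuous functions shows that $(T^*T)^j\mu\to c^*\nu$ weakly, where $\nu=(c\times\id)_\#\mu$. By \eqref{eq.Tinv} and the continuity of $F$,
\begin{equation}\label{eq.factor}
F(\mu)=F\big(c^*(c\times\id)_\#\mu\big)\qquad\text{for all }\mu\in\Pb_\rho(L\times Z).
\end{equation}

\textbf{Step 6.} \emph{The optimal labels.} We return to the whole sequence. By Lemma \ref{lem.sampling} there are $\vec v_M\in[0,1]^M$ with $\muhat[\vec u_M,\vec v_M]\to(\id,c)_\#\rho$. They form a labelling with law $\rho'$. Suppose that $\muhat[\vec v_M,\vec z_M]\to\nu$ along a subsequence. Every accumulation point of $\muhat[\vec u_M,\vec v_M,\vec z_M]$ is concentrated on the points $(s,c(s),z)$. Its marginal $\mu$ on $L\times Z$ therefore satisfies $(c\times\id)_\#\mu=\nu$. By \eqref{eq.factor}, $F_M(\vec z_M)\to F(c^*\nu)$. So $F_M\to F\circ c^*$ along $(\vec v_M)_M$.
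\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
For $\pi\in\Pb_\rho(L\times X\times X)$ let $\pi^1,\pi^2$ be its two marginals on $L\times X$. We say that a function $\kappa$ of $\pi$ \emph{splits} if it depends only on $(\pi^1,\pi^2)$.

\textbf{Step 1.} We show, for a labelling in any space $L$, that \eqref{eq.main} holds with a continuous kernel on $\Pb(L\times X)$ if and only if $\kM$ converges along the labelling to a function $\kappa$ that splits. If \eqref{eq.main} holds, take $\kappa(\pi)=k(\pi^1,\pi^2)$.

Conversely, let $\kM\to\kappa$ with $\kappa(\pi)=k(\pi^1,\pi^2)$. The continuous map $\pi\mapsto(\pi^1,\pi^2)$ is onto $\Pb_\rho(L\times X)^2$, as $\mu\otimes_L\nu$ shows. By compactness it is a quotient map, so $k$ is continuous. Again by compactness, $\kM(\vec x_M,\vec x'_M)\to k(\mu,\mu')$ whenever $\muhat[\vec u_M,\vec x_M]\to\mu$ and $\muhat[\vec u_M,\vec x'_M]\to\mu'$. By Lemma \ref{lem.sampling}, every Gram matrix of $k$ is then a limit of Gram matrices of $\kM$, so $k$ is a kernel. A continuous map from a closed subset of a metric space into a Hilbert space has a continuous extension \cite{Dugundji}. Applied to $\mu\mapsto k(\cdot,\mu)\in H_k$, this extends $k$ to a continuous kernel on $\Pb(L\times X)$. Now \eqref{eq.main} is \eqref{eq.uniform} for the extension $\pi\mapsto k(\pi^1,\pi^2)$ of $\kappa$.

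\textbf{Step 2.} Suppose that \eqref{eq.main} holds with a labelling of law $\rho$. By Step 1 of the preceding proof, the sequence is regular. Since $k$ is uniformly continuous, the colorings used there satisfy $G(\vec b_M)\subseteq\Asep_\epsilon(\kM)$ for small $\delta$ and large $M$. Hence
\begin{equation}\label{eq.uppersep}
\bar h(\epsilon)<\infty\qquad\text{and}\qquad\bar h(\epsilon)\le\Ent(\rho)\qquad\text{for all }\epsilon>0 .
\end{equation}
The subsequence argument given there shows that Assumption \ref{assump} is necessary in part 1.

\textbf{Step 3.} Let Assumption \ref{assump} hold. Apply Proposition \ref{prop.coloring} with $Z=X$ and $A=\Asep_\epsilon(\kM)$. The coloring depends only on $A$ and $r$, so the estimate in Step 2 of the preceding proof holds for all functions $\kM(\cdot,\vec x')$ at once. We obtain $\vec b^{\,n}_M\in[K_n]^M$ with $G(\vec b^{\,n}_M)\subseteq\Asep_{1/n}(\kM)$ for large $M$. Step 3 of that proof gives, along a subsequence, a labelling in $[0,1]$ such that \eqref{eq.equi} holds for $\kM(\cdot,\vec x'_M)$, for every choice of $\vec x'_M$. Changing one argument at a time, we find that
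\begin{equation*}
\kM(\vec x_M,\vec x'_M)-\kM(\vec y_M,\vec y'_M)\to0
\end{equation*}
whenever $\dkr(\muhat[\vec u_M,\vec x_M],\muhat[\vec u_M,\vec y_M])\to0$ and $\dkr(\muhat[\vec u_M,\vec x'_M],\muhat[\vec u_M,\vec y'_M])\to0$. This implies \eqref{eq.equi} for $Z=X\times X$, so a subsequence converges along the labelling. Together with Lemma \ref{lem.sampling}, it also implies that the limit splits. By Step 1, part 1 is proved.

\textbf{Step 4.} Let \eqref{eq.main} hold, and let $\kappa$ be the corresponding limit. Since $\Asep_\epsilon(\kM)\subseteq A_{2\epsilon}(\kM)$, the left side of \eqref{eq.entropy} is at least the number $h_*$ associated with $F_M=\kM$. If $h_*=\infty$, then \eqref{eq.entropy} follows from \eqref{eq.uppersep}. Otherwise the preceding proof gives a labelling in $[0,1]$ of entropy at most $h_*$ along which $\kM\to\kappa\circ c^*$. This limit splits, because $c^*$ commutes with taking the two marginals. So \eqref{eq.main} holds for this labelling, and \eqref{eq.uppersep} yields \eqref{eq.entropy}.

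\textbf{Step 5.} Let Assumption \ref{assump} hold with $\bar h\equiv0$. By parts 1 and 2, every subsequence has a further subsequence that satisfies \eqref{eq.main} with a law $\rho=\delta_s$. Uniformly in $\vec x$,
\begin{equation*}
\dkr(\muhat[\vec u_M,\vec x],\delta_s\otimes\muhat[\vec x])\le\dkr(\muhat[\vec u_M],\delta_s)\to0 .
\end{equation*}
Thus \eqref{eq.classical} holds with the kernel $(\mu,\mu')\mapsto k(\delta_s\otimes\mu,\delta_s\otimes\mu')$. Conversely, \eqref{eq.classical} is \eqref{eq.main} with constant labels, and by \eqref{eq.uppersep} it implies $h(\Asep_\epsilon(\kM))\to0$. If this happens along a subsequence of every subsequence, then $\bar h\equiv0$, and regularity follows from part 1.
\end{proof}

\begin{remark}
The construction is quantitative for each fixed $M$. Let $\kM$ be $\Lambda$-Lipschitz with respect to $d_M$, and put $h=h(\Asep_\epsilon(\kM))$ and $D=\operatorname{diam}X$. For every $r>0$, the particles can be divided into at most $N_X(r)^{\lfloor8h/r^2\rfloor}$ groups such that permuting one argument within the groups changes $\kM$ by at most $2\epsilon+\Lambda(2+D)r$. Letting $r\searrow\sqrt{8h}$, we see that \emph{every} permutation changes $\kM$ by at most $2\epsilon+\Lambda(2+D)\sqrt{8h}$.
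\end{remark}

\begin{remark}
If minimal entropy is not required, then after renumbering the particles one can give particle $i$ the label $i/M$. Indeed, let $Mv_{M,i}$ be the rank of $u_{M,i}\in[0,1]$, with ties broken arbitrarily. Quantile functions converge almost everywhere under weak convergence. Hence $\muhat[\vec v_M,\vec u_M]\to(\id,Q)_\#\lambda$, where $\lambda$ is Lebesgue measure and $Q$ is the quantile function of $\rho$. As in Step 6 above, $\muhat[\vec v_M,\vec z_M]\to\nu$ implies $\muhat[\vec u_M,\vec z_M]\to(Q\times\id)_\#\nu$. So convergence, and splitting of the limit, carry over to $(\vec v_M)_M$.
\end{remark}

\section{The reproducing kernel Hilbert space of the labelled limit kernel}\label{sec.rkhs}

We turn to the bottom row of Figure \ref{fig.diagram}, and write $H_M$ and $\|\cdot\|_M$ for the RKHS of $\kM$ and its norm. We assume only that $\kM\to\kappa$ along a labelling $\vec u_M\in L^M$ with law $\rho$. The limit $\kappa$ need not split. By Theorem \ref{thm.funcs}, this holds along a subsequence as soon as the kernels are regular and $\limsup_Mh(A_\epsilon(\kM))<\infty$ for all $\epsilon>0$. The latter condition is met, for example, if $\kM(\sigma\vec x,\sigma\vec x')=\kM(\vec x,\vec x')$ for all $\sigma$. Define
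\begin{equation}\label{eq.limitkernel}
k(\mu,\nu)=\kappa(\mu\otimes_L\nu),\qquad\mu,\nu\in\Pb_\rho(L\times X).
\end{equation}
If \eqref{eq.main} holds, this is the restriction of the kernel appearing there.

A function in $H_M$ need not share the symmetries in $A_\epsilon(\kM)$. The next result shows that it approximately keeps a fraction $e^{-O(M)}$ of all permutations nevertheless. The proof is a variant of the Hilbert space regularity argument in \cite{LS}.

\begin{proposition}\label{prop.rkhs}
Let $B,C,\epsilon,r>0$, $\|\kM\|_\infty\le C$, and $f\in H_M$ with $\|f\|_M\le B$. Let $\vec b$ be a $K$-coloring with $G(\vec b)\subseteq A_\eta(\kM)$, where $\eta=\epsilon^2/(4B^2)$. Then there is a coloring $\vec b'$ with at most $KN_X(r)^{8CB^2/\epsilon^2}$ colors such that
\begin{equation*}
|f(\sigma\vec x)-f(\vec x)|\le2\epsilon+2B\sqrt{2\omega(\kM,r)}\qquad\text{for all }\sigma\in G(\vec b'),\ \vec x\in X^M .
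\end{equation*}
\end{proposition}
\begin{proof}
We choose $\vec w_1,\vec w_2,\ldots\in X_r^M$ recursively and write $G_j=G(\vec b,\vec w_1,\dots,\vec w_j)$. As long as possible, let $\vec w_j$ be such that $f(\vec w_j)$ differs by more than $\epsilon$ from the average of $f$ over the orbit $G_{j-1}\vec w_j$. Put
\begin{equation*}
m_j=\pm\Big(\delta_{\vec w_j}-\frac1{|G_{j-1}|}\sum_{\sigma\in G_{j-1}}\delta_{\sigma\vec w_j}\Big),\qquad e_j=\int\kM(\cdot,\vec y)\,\mathrm dm_j(\vec y)\in H_M,
\end{equation*}
with the sign for which $\langle f,e_j\rangle_M>\epsilon$. The measure $m_j$ is invariant under $G_j$ and has total variation at most $2$. In particular $\|e_j\|_M^2\le4C$. For $\sigma\in G_i$ and any $\vec x$,
\begin{equation*}
|e_i(\sigma\vec x)-e_i(\vec x)|=\Big|\int\big(\kM(\sigma\vec x,\sigma\vec y)-\kM(\vec x,\vec y)\big)\,\mathrm dm_i(\vec y)\Big|\le2\eta .
\end{equation*}
If $i<j$, then $G_{j-1}\subseteq G_i$, and so $|\langle e_i,e_j\rangle_M|=|\int e_i\,\mathrm dm_j|\le2\eta$. After $n$ steps we therefore have
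\begin{equation*}
n^2\epsilon^2\le\Big\langle f,\sum_{j=1}^ne_j\Big\rangle_M^2\le B^2(4Cn+2\eta n^2)=4CB^2n+\frac{n^2\epsilon^2}2 .
\end{equation*}
Hence the process stops after some $n\le8CB^2/\epsilon^2$ steps. Let $\vec b'$ be the joint coloring $(\vec b,\vec w_1,\dots,\vec w_n)$. On every orbit of $G(\vec b')$ in $X_r^M$, the function $f$ is within $\epsilon$ of its average, so it varies by at most $2\epsilon$. For general $\vec x$, pass to $q_r(\vec x)$ and use \eqref{eq.fregular}.
\end{proof}

A \emph{refinement} of $(\vec u_M)_M$ is a labelling of the form $(\vec u_M,\vec v_M)\in(L\times[0,1])^M$. Convergence along either component implies convergence along the pair. So every refinement has its own limit kernel \eqref{eq.limitkernel}.

\begin{theorem}\label{thm.rkhs}
Let $\kM\to\kappa$ along $(\vec u_M)_M$. Then \eqref{eq.limitkernel} is a bounded kernel, and the following holds.
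\begin{enumerate}
\item For every $f\in H_k$ there are $f_M\in H_M$ with $f_M\to f$ along $(\vec u_M)_M$ and $\|f_M\|_M\to\|f\|_k$.
\item If $f_M\in H_M$, $f_M\to f$ along $(\vec u_M)_M$ and $B=\liminf_M\|f_M\|_M<\infty$, then $f\in H_k$ and $\|f\|_k\le B$.
\item If $f_M\in H_M$ and $\|f_M\|_M\le B$, then a subsequence converges along a refinement of $(\vec u_M)_M$. The limit has norm at most $B$ in the RKHS of the limit kernel of that refinement. If $\kappa$ splits, no refinement is needed.
\end{enumerate}
In each case the convergence is uniform in the sense of \eqref{eq.uniform}.
\end{theorem}
\begin{proof}
\textbf{Step 1.} For $\nu\in\Pb_\rho(L\times X)$ take $\vec Y^\nu_M$ from Lemma \ref{lem.sampling} and put $g^\nu_M=\E\,\kM(\cdot,\vec Y^\nu_M)$. This is a finite sum, so it lies in $H_M$. If $\muhat[\vec u_M,\vec x_M]\to\mu$, then Lemma \ref{lem.sampling}, \eqref{eq.uniform} and bounded convergence give $g^\nu_M(\vec x_M)\to\kappa(\mu\otimes_L\nu)$. Thus $g^\nu_M\to k(\cdot,\nu)$ along the labelling. In the same way, if $f_M\in H_M$ and $f_M\to f$ along the labelling, then
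\begin{equation}\label{eq.pairing}
\langle f_M,g^\nu_M\rangle_M=\E f_M(\vec Y^\nu_M)\to f(\nu).
\end{equation}
In particular $\langle g^\nu_M,g^\mu_M\rangle_M\to k(\mu,\nu)$. So $k$ is a kernel, and it is bounded by $\|\kappa\|_\infty$.

\textbf{Step 2.} In the situation of part 2, pass to the limit inferior in
\begin{equation*}
\Big|\Big\langle f_M,\sum_j\alpha_jg^{\nu_j}_M\Big\rangle_M\Big|\le\|f_M\|_M\Big\|\sum_j\alpha_jg^{\nu_j}_M\Big\|_M .
\end{equation*}
By \eqref{eq.pairing} we obtain \eqref{eq.member}, which proves part 2.

\textbf{Step 3.} For a finite sum $f=\sum_j\alpha_jk(\cdot,\nu_j)$, part 1 holds with $f_M=\sum_j\alpha_jg^{\nu_j}_M$ by Step 1. A general $f\in H_k$ is the limit of such sums $f^n$, in norm and hence uniformly. The $f^n$ are continuous by Lemma \ref{lem.conv}, so $f$ is continuous and has a continuous extension $\tilde f$. Labelled empirical measures accumulate only in $\Pb_\rho(L\times X)$, so the approximations $f^n_M$ of $f^n$ satisfy
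\begin{equation*}
\limsup_{M\to\infty}\sup_{\vec x\in X^M}|f^n_M(\vec x)-\tilde f(\muhat[\vec u_M,\vec x])|\le\|f^n-f\|_\infty,\qquad\lim_{M\to\infty}\|f^n_M\|_M=\|f^n\|_k .
\end{equation*}
Now take $f_M=f_M^{n(M)}$, where $n(M)\to\infty$ sufficiently slowly.

\textbf{Step 4.} Let $\|f_M\|_M\le B$. The kernels are regular, so $(f_M)_M$ is regular by \eqref{eq.fregular}. For every $\eta>0$, Step 1 of the proof of Theorem \ref{thm.funcs} gives colorings with boundedly many colors and $G(\vec b_M)\subseteq A_\eta(\kM)$ for large $M$. Proposition \ref{prop.rkhs} with small $r$, together with \eqref{eq.types}, yields $\limsup_Mh(A_{3\epsilon}(f_M))<\infty$ for every $\epsilon>0$. By Theorem \ref{thm.funcs}, a subsequence converges along a labelling $\vec v_M\in[0,1]^M$. Along a further subsequence $\muhat[\vec u_M,\vec v_M]$ converges, and part 2 applies to this refinement.

If $\kappa$ splits, then \eqref{eq.main} holds with labels in $L$. Hence $\|\kM(\cdot,\vec x_M)-\kM(\cdot,\vec x'_M)\|_M\to0$ whenever the distance between the labelled empirical measures tends to zero. So $(f_M)_M$ satisfies \eqref{eq.equi} for the original labelling, and Lemma \ref{lem.conv} applies.
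\end{proof}

For constant labels and a limit that splits, Theorem \ref{thm.rkhs} reduces to the results of \cite[Section~4]{FHRST} and \cite[Section~2]{FHT}.

\section{Examples}\label{sec.examples}

The first four examples are not covered by Theorem \ref{thm.old}. The last one concerns the threshold in Assumption \ref{assump}.

\subsection{Pullback kernels on networks}

Let $\varphi:X\times X\to\R$ be continuous and let $k_0$ be a continuous kernel on $\R$. For arbitrary weights with $M^{-2}\sum_{i,j}(w^M_{ij})^2\le B^2$ put
\begin{equation*}
\phi_M(\vec x)=\frac1{M^2}\sum_{i,j=1}^Mw^M_{ij}\varphi(x_i,x_j),\qquad\kM(\vec x,\vec x')=k_0(\phi_M(\vec x),\phi_M(\vec x')).
\end{equation*}
No symmetry of the weights is assumed, yet Assumption \ref{assump} holds. Indeed, $\phi_M$ has norm at most $B$ in the RKHS of $M^{-2}\sum_{i,j}\varphi(x_i,x_j)\varphi(x_i',x_j')$. This auxiliary kernel is a fixed continuous function of $\muhat[\vec x,\vec x']$. By \eqref{eq.fregular} and Proposition \ref{prop.rkhs} with $K=1$, the sequence $(\phi_M)_M$ is regular and $\limsup_Mh(A_\epsilon(\phi_M))<\infty$ for all $\epsilon>0$. The claim follows because $k_0$ is uniformly continuous on compact sets. In this example the labels play the role of the vertices of a graph limit \cite{LS}.

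\subsection{Weighted double-sum kernels}

Every value in $[0,\infty]$ occurs in \eqref{eq.entropy}. Let $X=\{0,1\}$, let $\vec u_M\in[0,1]^M$ be a labelling with any prescribed law $\rho$, and put
\begin{equation*}
\kM(\vec x,\vec x')=\frac1{M^2}\sum_{i,j=1}^Mu_{M,i}u_{M,j}\,x_ix_j' .
\end{equation*}
Clearly \eqref{eq.main} holds with the labels $\vec u_M$. Suppose that it also holds with labels $\vec v_M$. Along a subsequence, $\muhat[\vec u_M,\vec v_M]$ tends to the law of a pair $(U,V)$. By Lemma \ref{lem.sampling} there are $\vec x_M$ and $\vec y_M$ for which, in the limit, the state equals $1$ with conditional probability $U$ and $\E[U\mid V]$, respectively, given $(U,V)$. Then $\muhat[\vec v_M,\vec x_M]$ and $\muhat[\vec v_M,\vec y_M]$ have the same limit, so $\kM(\vec x_M,\vec x_M)-\kM(\vec y_M,\vec y_M)\to0$. This means $\E[U^2]=\E[U\,\E[U\mid V]]$, so $U$ is a function of $V$. The law of $V$ thus has entropy at least $\Ent(\rho)$, and \eqref{eq.entropy} equals $\Ent(\rho)$.

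\subsection{Gaussian kernels}

Let $X\subseteq\R^d$ have at least two points, let $\gamma>0$, and consider
\begin{equation*}
\kM(\vec x,\vec x')=\exp\Big(-\frac\gamma M\sum_{i=1}^M\|x_i-x_i'\|^2\Big).
\end{equation*}
Along every labelling, this sequence converges to $\kappa(\pi)=\exp(-\gamma\int\|x-x'\|^2\,\mathrm d\pi)$. The limit does not split, since it distinguishes the diagonal coupling of a non-Dirac measure from the product coupling. Theorem \ref{thm.rkhs} still applies. Every sequence that is bounded in the Gaussian RKHSs has a subsequence converging uniformly, along a labelling with some law $\rho$, to an element of the RKHS of
\begin{equation*}
k(\mu,\nu)=\exp\Big(-\gamma\int\!\!\iint\|x-x'\|^2\,\mathrm d\mu_s(x)\,\mathrm d\nu_s(x')\,\mathrm d\rho(s)\Big),
\end{equation*}
and all elements of these spaces arise as limits.

\subsection{Exponential kernels}

A single sequence of kernels accounts for all functions that have labelled mean field limits. Let $k_0$ be a continuous kernel on $X$ whose RKHS is dense in $C(X)$. One may take $k_0(x,x')=\sum_n2^{-n}\varphi_n(x)\varphi_n(x')$ with $(\varphi_n)_n$ dense in the unit ball of $C(X)$. Put
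\begin{equation*}
\ell_M(\vec x,\vec x')=\frac1M\sum_{i=1}^Mk_0(x_i,x_i'),\qquad\kM=\exp(\ell_M).
\end{equation*}

\begin{proposition}
Functions $f_M:X^M\to\R$ satisfy the equivalent conditions in part 1 of Theorem \ref{thm.funcs} if and only if for every $\epsilon>0$ there is $B$ such that, for all large $M$, some $g_M\in H_M$ has $\|g_M\|_M\le B$ and $\|f_M-g_M\|_\infty\le\epsilon$.
\end{proposition}
\begin{proof}
If such $g_M$ exist for every $\epsilon$, then $(f_M)_M$ is regular by \eqref{eq.fregular}. Moreover $A_\epsilon(g_M)\subseteq A_{3\epsilon}(f_M)$, and $\limsup_Mh(A_\epsilon(g_M))<\infty$ by Proposition \ref{prop.rkhs} with $K=1$.

Conversely, assume the conditions and suppose that the approximation fails for some $\epsilon$. Then there is a subsequence such that no element of $H_{M_n}$ of norm at most $n$ is within $\epsilon$ of $f_{M_n}$. We may assume that it satisfies \eqref{eq.uniform} with labels in $[0,1]$ and a continuous $\tilde f$. By the Stone--Weierstrass theorem, $\tilde f$ is within $\epsilon/2$ of a polynomial $P$ in functionals $\mu\mapsto\int a(s)g(x)\,\mathrm d\mu$ with $a\in C([0,1])$ and $g\in H_{k_0}$. The feature map $\vec x\mapsto M^{-1/2}(k_0(\cdot,x_i))_i$ shows that $\frac1M\sum_ia(u_{M,i})g(x_i)$ has norm at most $\|a\|_\infty\|g\|_{k_0}$ in the RKHS of $\ell_M$. Since $\kM=\sum_m\ell_M^m/m!$, a product of $m$ such functions has $H_M$-norm at most $\sqrt{m!}$ times the product of these bounds. So $P(\muhat[\vec u_M,\cdot\,])$ is bounded in $H_M$ uniformly in $M$, a contradiction.
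\end{proof}

\subsection{Sharpness of the exponential threshold}

Assumption \ref{assump} cannot be relaxed even for Lipschitz kernels with a group of exact symmetries.

\begin{proposition}
Let $X=\{-1,1\}$ and $0\le a_M\to\infty$. There are kernels $\kM$, bounded by $1$ and $1$-Lipschitz with respect to $d_M$, that are invariant in each argument under a subgroup of $\Sym_M$ of order at least $e^{-a_MM}M!$, such that no subsequence converges along any labelling.
\end{proposition}
\begin{proof}
Let $n=\lfloor\min\{e^{a_M},\sqrt M\}\rfloor$ and divide $[M]$ into groups $B_1,\dots,B_n$ of size at most $2M/n$. Put
\begin{equation*}
\phi_M(\vec x)=\frac1M\sum_{j=1}^n\Big|\sum_{i\in B_j}x_i\Big|,\qquad\kM(\vec x,\vec x')=\phi_M(\vec x)\phi_M(\vec x').
\end{equation*}
The bound and the Lipschitz constant are immediate. By \eqref{eq.types}, at least $n^{-M}M!$ permutations preserve every group.

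Let $\vec Y$ consist of independent uniform signs, and let $\vec Y'$ be constant on each group, with independent uniform signs for the groups. Take any labelling along a subsequence, with law $\rho$. For $g\in C(L)$, the variables $\frac1M\sum_ig(u_{M,i})Y_i$ and $\frac1M\sum_ig(u_{M,i})Y'_i$ are centered and have variance at most $2\|g\|_\infty^2/n\to0$. So $\muhat[\vec u_M,\vec Y]$ and $\muhat[\vec u_M,\vec Y']$ both tend to $\rho\otimes\frac12(\delta_{-1}+\delta_1)$ in probability. However, $\kM(\vec Y',\vec Y')=1$, while
\begin{equation*}
\E\,\kM(\vec Y,\vec Y)\le\E\,\phi_M(\vec Y)\le\frac1M\sum_j\sqrt{|B_j|}\le\sqrt{n/M}\to0 .
\end{equation*}
Hence the kernels do not converge along the labelling.
\end{proof}

\section{Conclusion}\label{sec.conclusion}

We have characterized the sequences of kernels that have uniform mean field limits, with or without labels. Apart from asymptotic boundedness and continuity, only the number of approximate symmetries matters, and its exponential rate is the entropy of the labels that the limit requires. The reproducing kernel Hilbert spaces converge as well, even when the symmetries act only on both arguments at once and the functions in these spaces are not symmetric. The results are compactness statements and give no rate of convergence in $M$. They also use the compactness of the state space, and we have not treated unbounded state spaces.

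\end{document}
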